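\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{The Limits of Finite-Sum Reformulation:\\ A Sharp Threshold for Black-Box Reductions of Finite-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Wang, and Liu rewrite the maximum of $n$ smooth nonconvex losses as a smooth finite sum and reach an $\eps$-stationary point, measured by near-active gradients, in $O(\eps^{-3})$ decentralized iterations.
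We determine how far such reformulations can go.
We consider deterministic reductions that call a black-box solver on adaptively chosen finite sums.
Each summand is a nondecreasing function of one loss and may involve shared auxiliary variables.
Each call may include a known convex regularizer and is charged the standard iteration guarantee.
For fixed $n\ge2$ and in high dimension, every reduction with at most $c\eps^{-5/3}$ calls is charged $\Omega(\eps^{-3})$ in the worst case, or $\Omega(\eps^{-5/2})$ if the solver is accelerated.
One call on the representation of Luo, Wang, and Liu attains both bounds.
With $C\eps^{-5/3}$ calls, a new reweighting method is charged only $O(\eps^{-2})$, which is optimal for the standard charge.
Thus a constant factor in the number of calls changes the best guarantee by a factor of order $1/\eps$.
For a single reformulation without a regularizer and $n\ge4$, the $\Omega(\eps^{-3})$ bound persists when each agent may transform its entire loss function in any way that commutes with translations.
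\end{abstract}

\section{Introduction}

Most decentralized solvers minimize an average of local functions.
When a network cares about its largest local loss, it is natural to convert the task into one or several averages and reuse those solvers.
The problem to be converted is
\begin{equation}\label{opt:max}
\min_{x\in\R^m}\Bigl\{\Phi(x):=\max_{1\le i\le n}f_i(x)\Bigr\},
\end{equation}
where agent $i$ holds the smooth, possibly nonconvex loss $f_i$.

Luo, Wang, and Liu \cite{LWL} carry out such a conversion with one auxiliary scalar.
Their regularized dual function is
\begin{equation}\label{eq:dual}
h_\rho(\nu,x)=\nu+\rho\sum_{i=1}^n\psi\Bigl(\frac{f_i(x)-\nu}{\rho}\Bigr),
\qquad \psi(t):=\max_{0\le u\le1}\Bigl\{tu-\frac{u^2}{2}\Bigr\},
\end{equation}
and their method APDGT applies gradient tracking to it while $\rho$ decreases.
Accuracy $\eps$ calls for $\rho\approx\eps$, so the summands have curvature of order $1/\eps$.
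The usual $O(\eps^{-2})$ estimate for smooth problems then becomes $O(\eps^{-3})$.

One might hope to remove the extra factor with other summands, more auxiliary variables, or a nonconvex dependence on those variables.
One might also solve a short sequence of well-conditioned finite sums, updating multipliers or proximal centers in between.
These updates may require global coordination, so their number matters in a network.
This paper asks how many finite-sum problems must be solved before the guarantee can drop below $\eps^{-3}$.

\subsection{Related works}

The function \eqref{eq:dual} is a dual form of Nesterov's smoothing \cite{Nesterov}.
Smoothing followed by an accelerated proximal point method gives the rate $\eps^{-5/2}$ for primal-dual stationarity in nonconvex-concave problems \cite{KM}.
Samakhoana and Grimmer \cite{SG} bound the curvature of convex functions that approximate the maximum uniformly.
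Our surrogates need not be convex or approximate $\Phi$, and they may change from call to call.

First-order lower bounds for general nonconvex-concave problems were recently proved in \cite{PZL,WGY}.
An oracle bound cannot explain the exponent $3$ for \eqref{opt:max} with fixed $n$, because the prox-linear method needs only $O(\eps^{-2})$ evaluations of all losses and gradients \cite{CGT,DP}.
That method collects all $n$ gradients in one place at every step.

For convex problems, Allen-Zhu and Hazan \cite{AH} design black-box reductions between classes of objectives.
The closest lower bound in spirit is that of Klein and Young \cite{KY}, who count the reweighted subproblems that Dantzig--Wolfe methods need for packing and covering programs.
We know of no earlier lower bound for adaptive reductions from \eqref{opt:max} to smooth finite sums.

Our proofs borrow three ideas.
The lower bound uses a resisting oracle \cite{NY} and a variant of the chain of Carmon et al.\ \cite{CDHS}.
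The solver's answers come from Ekeland's principle \cite{Ekeland}.
The subproblems of our method combine a nonlinear Lagrangian with a linearized model, as in Robinson's linearly constrained Lagrangian method \cite{Robinson}.

\subsection{Contributions}

We first formalize reductions from \eqref{opt:max} to smooth finite sums whose summands are nondecreasing in the losses.
The solver may return any approximately stationary point that is no worse than its starting point.
The \emph{work} of a reduction is the sum of the standard iteration guarantees of its calls, and its \emph{accelerated work} uses the guarantees for weakly convex problems.

We then find the least worst-case work of a deterministic reduction with at most $S$ calls.
Fix $n\ge2$, the smoothness constant $L$, the gradient bound $G$, and the initial gap $\Delta$, with $L\Delta\le G^2$.
For small $\eps$ and $m\ge L\Delta/\eps^2$, Theorems~\ref{thm:one}, \ref{thm:upper}, and~\ref{thm:lower} give the following table.
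\begin{center}
\begin{tabular}{lcc}
\toprule
Number of calls & Least work & Least accelerated work\\
\midrule
$1\le S\le c\,\eps^{-5/3}$ & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-5/2})$\\
$S\ge C\,\eps^{-5/3}$ & $\Theta(\eps^{-2})$ & $O(\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, one call on \eqref{eq:dual} is optimal up to an absolute constant, including the dependence on $n$, $L$, $G$, and $\Delta$.
In the second row, weighted sums of the losses with a convex regularizer suffice.
Order $\eps^{-5/3}$ such weighted problems are also necessary, however small the solver's tolerance.

Finally, for $n\ge4$ and a single reformulation without a regularizer, we prove the $\Omega(\eps^{-3})$ bound for arbitrary translation-equivariant transformations of the local functions (Theorem~\ref{thm:general}).
The summands may then depend on local gradients or local Moreau envelopes, for example.

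These lower bounds concern the guarantees obtainable by treating the solver as a black box.
They do not bound the running time of every decentralized algorithm, or that of a particular trajectory of APDGT.

\subsection{Organization}

Section~\ref{sec:model} defines reductions and evaluates \eqref{eq:dual} in this model.
Section~\ref{sec:algorithm} presents the reweighting method.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Model analysis}\label{sec:model}

\subsection{Blanket assumptions}

Norms without a subscript are Euclidean, and $t_+:=\max\{t,0\}$.
A function is $L$-smooth if its gradient is $L$-Lipschitz.
It is $\mu$-weakly convex if adding $\mu\norm{\cdot}^2/2$ makes it convex.

\begin{assumption}\label{asmp:instance}
There are $n\ge2$ agents, and each $f_i:\R^m\to\R$ is $L$-smooth and $G$-Lipschitz.
The function $\Phi$ is level-bounded, and $\Phi(0)-\min\Phi\le\Delta$.
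\end{assumption}

A tuple $f=(f_1,\dots,f_n)$ with these properties is called an \emph{instance}.
Every instance satisfies the hypotheses on the losses in \cite{LWL}.

\begin{definition}
Let $\mathcal G_\delta(x):=\operatorname{conv}\{\nabla f_i(x)\mid \Phi(x)-f_i(x)\le\delta\}$.
The agents appearing in this hull are \emph{near-active}.
A point $x$ is \emph{$(\eps,\delta)$-stationary} if $\dist(0,\mathcal G_\delta(x))\le\eps$.
\end{definition}

The criterion of \cite{LWL} is the case $\delta=\eps$.
We keep the tolerances separate so that all bounds are invariant under rescaling.

\begin{assumption}\label{asmp:range}
The parameters satisfy $L\Delta\le G^2$ and $C_1\eps^2/L\le\delta\le\Delta/32$, where $C_1\ge1$ is an absolute constant fixed in Section~\ref{sec:lower}.
\end{assumption}

For $\delta=\eps$, the second condition holds whenever $\eps$ is small enough.
The results are expressed through
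\[
S_\star:=\frac{L^{2/3}\Delta}{\delta^{1/3}\eps^{4/3}},\qquad
W_\star:=\frac{nG^2\Delta}{\delta\eps^2},\qquad
A_\star:=\frac{nG\sqrt L\,\Delta}{\sqrt\delta\,\eps^2}.
\]

\subsection{Reductions to finite-sum problems}

\begin{definition}\label{def:call}
A \emph{call} specifies an integer $q\ge0$, a starting point $w^0=(x^0,\nu^0)\in\R^m\times\R^q$, a tolerance $\eta>0$, constants $0<\mu\le\ell$, and functions $R,h_1,\dots,h_n$.
They define the surrogate
\begin{equation}\label{eq:surrogate}
H(w):=R(w)+\frac1n\sum_{i=1}^nh_i(\nu,f_i(x)),\qquad w=(x,\nu),
\end{equation}
and satisfy the following conditions.
\begin{enumerate}[(i)]
\item The function $R$ is convex and $C^1$. Each $h_i$ is $C^1$ and nondecreasing in its last argument.
\item For every $L$-smooth, $G$-Lipschitz $g$, the function $(x,\nu)\mapsto h_i(\nu,g(x))$ is $\ell$-smooth and $\mu$-weakly convex.
\item For every $t\in\R$, the function $w\mapsto R(w)+\frac1n\sum_ih_i(\nu,t)$ is bounded below.
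\end{enumerate}
An \emph{answer} is any $w$ with $H(w)\le H(w^0)$ and $\norm{\nabla H(w)}\le\eta$.
Its \emph{work} and \emph{accelerated work} are
\begin{equation}\label{eq:work}
1+\frac{\ell\,(H(w^0)-H(w))}{\eta^2}
\qquad\text{and}\qquad
1+\frac{\sqrt{\ell\mu}\,(H(w^0)-H(w))}{\eta^2}.
\end{equation}
\end{definition}

\begin{definition}
A \emph{reduction} is a deterministic procedure that makes calls and then outputs a point of $\R^m$.
It knows all parameters, sees each answer, and sees the values and gradients of all losses at the origin, at each starting point, and at each answer.
Its output must be $(\eps,\delta)$-stationary for every instance and every sequence of answers.
The (accelerated) work of a run is the sum over its calls.
\end{definition}

Computation between calls is free, and so is the curvature of $R$.
The definition covers weighted sums with proximal terms.
It also covers penalty, exponential, power, and augmented Lagrangian summands, once they are continued affinely so that (ii) holds.

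The next lemma justifies the first charge in \eqref{eq:work}.
Decentralized methods have guarantees of the same form, with a factor that depends on the network \cite{SH}.
Accelerated proximal point methods replace $\ell$ by $\sqrt{\ell\mu}$ in the leading term, up to logarithms \cite{CDHS2}.

\begin{lemma}\label{lem:solver}
The proximal gradient method with stepsize $1/\ell$ finds an answer to any call.
The number of points at which it evaluates the losses is at most $8$ times the work of that answer.
\end{lemma}

\begin{proof}
A step from $w$ to $w^+$ satisfies $H(w^+)\le H(w)-\frac\ell2\norm{w^+-w}^2$ and $\norm{\nabla H(w^+)}\le2\ell\norm{w^+-w}$.
Thus every step that does not produce an answer lowers $H$ by at least $\eta^2/(8\ell)$.
By (i) and (iii), $H$ is bounded below if the losses are.
For a general instance, the same step estimates apply whenever the method stops, and Lemma~\ref{lem:solver} is understood, and used below, only for surrogates that are bounded below.
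\end{proof}

We require throughout that a reduction only makes calls whose surrogate is bounded below on the instance at hand, so that answers exist.
All losses built in Sections~\ref{sec:instances}--\ref{sec:main} are bounded below, so there this is automatic.

Two elementary facts will be used in the lower bounds.

\begin{lemma}\label{lem:derivative}
For any call, let $\lambda$ be the least common Lipschitz constant of the functions $t\mapsto\frac1n\partial_th_i(\nu,t)$.
Then $\ell\ge nG^2\lambda$ and $0\le\partial_th_i\le\mu/L$.
\end{lemma}

\begin{proof}
For the first claim, apply (ii) to $g(x)=Gx_1$.
For the second, take $g(x)=t-\frac{G^2}{L}\psi(L\norm x/G)$, for which
\[
h_i(\nu,g(x))=h_i(\nu,t)-\tfrac L2\,\partial_th_i(\nu,t)\norm x^2+o(\norm x^2).
\]
Weak convexity gives $L\,\partial_th_i(\nu,t)\le\mu$.
\end{proof}

\begin{lemma}[Ekeland's principle]\label{lem:ekeland}
Let $F$ be continuous and bounded below on a Euclidean space.
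For every $w^0$ and $\tau>0$, there is a point $w$ such that
\[
F(w)\le F(w^0)-\tau\norm{w-w^0}
\quad\text{and}\quad
F(w')\ge F(w)-\tau\norm{w'-w}\ \text{ for all }w'.
\]
If $\tilde F\ge F$ is differentiable and $\tilde F(w)=F(w)$, then $\|\nabla\tilde F(w)\|\le\tau$.
\end{lemma}

\begin{proof}
Take a minimizer of the coercive function $F+\tau\norm{\cdot-w^0}$ and use the triangle inequality.
\end{proof}

\subsection{The regularized dual function}

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{asmp:instance} and~\ref{asmp:range}, the function \eqref{eq:dual} gives a reduction with one call, work at most $1+24W_\star$, and accelerated work at most $1+14A_\star$.
\end{theorem}

\begin{proof}
Take $R=0$ and $h_i(\nu,t)=G\nu+n\delta\,\psi((t-G\nu)/\delta)$, so that $H(x,\nu)=h_\delta(G\nu,x)$.
The function $\psi$ is convex and $1$-smooth, with $0\le\psi'\le1$.
Hence (ii) holds with $\mu=nL$ and $\ell=3nG^2/\delta\ge nL+2nG^2/\delta$.
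The inequality $\psi(t)\ge(t-1/2)_+$ gives (iii) and $H\ge\Phi-\delta/2$.
Starting from $(0,\Phi(0)/G)$, where $H=\Phi(0)$, the decrease is therefore at most $2\Delta$.

By \cite[Lemma~2.4]{LWL}, $\dist(0,\mathcal G_\rho(x))\le\norm{\nabla_xh_\rho(\nu,x)}+G|\nabla_\nu h_\rho(\nu,x)|$ for all $\nu$, $x$, and $\rho>0$.
Thus, with $\eta=\eps/2$, every answer is $(\eps,\delta)$-stationary.
Substitution into \eqref{eq:work} gives the bounds.
\end{proof}

\section{Algorithm design}\label{sec:algorithm}

The curvature of order $1/\delta$ in \eqref{eq:dual} comes from the response of the weights to the losses.
Our method freezes the weights during a call and moves their response to the linearized losses into $R$.

\subsection{Sparse smoothing}

Let $\mathcal Y$ be the probability simplex in $\R^n$, and set $\rho:=\delta/2$ and $\alpha:=1+1/\lceil\ln n\rceil$.
Define
\[
\Omega(y):=\frac\rho2\norm y_\alpha^2,\qquad
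\Sigma(t):=\max_{y\in\mathcal Y}\{\ip{y,t}-\Omega(y)\},\qquad
\beta:=\frac{\mathrm e^2\lceil\ln n\rceil}{\rho}.
\]
The function $\frac12\norm{\cdot}_\alpha^2$ is $(\alpha-1)$-strongly convex for $\norm{\cdot}_\alpha$, and $\norm y_1\le\mathrm e\norm y_\alpha$.
Hence $\Sigma$ is convex and $\beta$-smooth for $\norm{\cdot}_\infty$ \cite{Nesterov}.
Also, $\max_it_i-\rho/2\le\Sigma(t)\le\max_it_i$.
For $y\in\mathcal Y$, the entries of $\nabla\Omega(y)$ lie in $[0,\rho]$, and the optimality conditions read
\begin{equation}\label{eq:kkt}
y=\nabla\Sigma(t)\iff\operatorname{supp}y\subseteq\operatorname*{arg\,max}_i\,[t-\nabla\Omega(y)]_i.
\end{equation}

\subsection{Algorithmic framework}

Let $J(x)$ be the Jacobian of $f$.
At an iterate $x_k$, put $y:=\nabla\Sigma(f(x_k))$ and $o:=\nabla\Omega(y)$, and define
\[
v(x):=f(x_k)-o+J(x_k)(x-x_k),\qquad
D(v):=\Sigma(o+v)-\Sigma(o)-\ip{y,v}.
\]
By \eqref{eq:kkt}, $\nabla\Sigma(o+\theta v(x_k))=y$ for all $\theta\ge0$.
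Thus $D$ is convex and nonnegative, and $D(\theta v(x_k))=0$ for $\theta\ge0$.
The next surrogate is
\begin{equation}\label{eq:Hk}
H_k(x):=\sum_{i=1}^ny_if_i(x)+\frac14D(4v(x))+\frac{\beta L^2}{2}\norm{x-x_k}^4.
\end{equation}
It has the form \eqref{eq:surrogate} with $q=0$, $h_i(t)=ny_it$, and $\ell=\mu=nL$.
The quartic term makes it bounded below.

\begin{algorithm}[ht]
\caption{Lazy reweighting.}\label{alg:lazy}
Set $x_0=0$.\\
\For{$k=0,1,\dots$}{
Form $H_k$ by \eqref{eq:Hk}.\\
Call the solver on $H_k$ with starting point $x_k$ and tolerance $\eps/2$, and let $x_{k+1}$ be its answer.\\
\lIf{$\dist(0,\mathcal G_\delta(x_{k+1}))\le\eps$}{\Return $x_{k+1}$}
}
\end{algorithm}

\subsection{Descent and complexity}

\begin{lemma}\label{lem:descent}
Suppose that Assumptions~\ref{asmp:instance} and~\ref{asmp:range} hold, and let $\varrho:=(\eps/(8\beta L^2))^{1/3}$.
Each call of Algorithm~\ref{alg:lazy} satisfies
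\begin{equation}\label{eq:descent}
\Sigma(f(x_k))-\Sigma(f(x_{k+1}))\ge H_k(x_k)-H_k(x_{k+1})+E_k
\end{equation}
for some $E_k\ge0$.
Moreover, $E_k>\eps\varrho/32$ unless $x_{k+1}$ is $(\eps,\delta)$-stationary.
\end{lemma}

\begin{proof}
Write $x=x_{k+1}$, $d=x-x_k$, $v=v(x)$, and $y'=\nabla\Sigma(o+4v)$.
Then $f(x)=o+v+\zeta$ with $\norm\zeta_\infty\le L\norm d^2/2$.
Since $D(v(x_k))=0$,
\[
\Sigma(f(x))-\Sigma(f(x_k))=\ip{y,f(x)-f(x_k)}+D(v+\zeta).
\]
Convexity and smoothness give
\[
\Sigma(t')\ge\Sigma(t)+\ip{\nabla\Sigma(t),t'-t}+\tfrac1{2\beta}\norm{\nabla\Sigma(t')-\nabla\Sigma(t)}_1^2.
\]
Averaging this inequality over $t'\in\{o,o+4v\}$ with $t=o+2v$ yields $D(2v)\le\frac12D(4v)-\frac1{8\beta}\norm{y'-y}_1^2$.
Therefore,
\[
D(v+\zeta)\le\frac12D(2v)+\frac12D(2\zeta)
\le\frac14D(4v)-\frac{\norm{y'-y}_1^2}{16\beta}+\frac{\beta L^2}{4}\norm d^4.
\]
This proves \eqref{eq:descent} with
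\[
E_k:=\frac{\norm{y'-y}_1^2}{16\beta}+\frac{\beta L^2}{4}\norm d^4.
\]

Suppose that $E_k\le\eps\varrho/32=\beta L^2\varrho^4/4$.
Then $\norm d\le\varrho$ and $\norm{y'-y}_1\le2\beta L\varrho^2$.
Differentiating \eqref{eq:Hk} gives
\[
J(x)^\top y'=\nabla H_k(x)+(J(x)-J(x_k))^\top(y'-y)-2\beta L^2\norm d^2d,
\]
and hence $\|J(x)^\top y'\|\le\eps/2+4\beta L^2\varrho^3=\eps$.

It remains to check that $y'$ is supported on near-active agents.
By \eqref{eq:kkt}, each $i\in\operatorname{supp}y'$ indexes a largest entry of $4(o+v)-3o-\nabla\Omega(y')$.
Thus $[o+v]_i\ge\max_j[o+v]_j-\rho$, which gives $f_i(x)\ge\Phi(x)-\rho-L\varrho^2$.
Finally, $\beta\ge1/\delta$ and $\eps^2/L\le\delta$ imply $L\varrho^2\le\delta/4$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asmp:instance} and~\ref{asmp:range}, Algorithm~\ref{alg:lazy} is a reduction with $O((\ln n)^{1/3}S_\star)$ calls.
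Its work and accelerated work are $O(nL\Delta/\eps^2)$.
\end{theorem}

\begin{proof}
The left-hand sides of \eqref{eq:descent} sum to at most $\Delta+\rho/2\le2\Delta$.
Hence there are at most $1+64\Delta/(\eps\varrho)=O((\ln n)^{1/3}S_\star)$ calls.
The decreases $H_k(x_k)-H_k(x_{k+1})$ also sum to at most $2\Delta$, so both charges exceed the number of calls by at most $8nL\Delta/\eps^2$.
The claim follows since $1\le S_\star\le L\Delta/\eps^2$.
\end{proof}

\section{Lower-bound analysis}\label{sec:lower}

We construct the instance while the reduction runs.
To keep an answer from being stationary, the adversary lets two losses slope downward in a new direction.
A slope of length $s$ uses about $\eps s$ of the gap $\Delta$.
If the surrogate has high curvature in the losses, a long slope forces much work.
If it has low curvature, the adversary can instead change $f_1-f_2$ by about $Ls^2$.
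With the right sign, this lowers the surrogate as much as a common decrease of $(Ls^2)^2/\delta$ would, and it uses none of the gap.
The two quantities balance at $s\approx(\eps\delta/L^2)^{1/3}$, and $\Delta/(\eps s)$ is then of order $S_\star$.

\subsection{Hard instances}\label{sec:instances}

For $\kappa_1,\kappa_2>0$, replace $f_i(x)$ by $f_i(\kappa_1x)/\kappa_2$ and each surrogate $H(w)$ by $H(\kappa_1w)$.
This preserves \eqref{eq:work}, Assumption~\ref{asmp:range}, and the numbers $S_\star$, $W_\star$, $A_\star$, and $L\Delta/\eps^2$.
Through Section~\ref{sec:main}, we may therefore assume that
\[
\eps=1/4,\qquad L=(2C_0+1)^2,
\]
where $C_0$ is the absolute constant of Lemma~\ref{lem:regular}.
We choose $C_1$ so that $\delta\ge128$ in these units, and set
\[
M:=4\delta\ge512,\qquad r:=(32M)^{1/3}.
\]
Then $r>25$, $r^2\le2M$, and $M\le\Delta/8$.

The construction uses the scalar functions
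\[
a(s):=s(1-s^2)_+^2,\qquad
b_\tau(s):=-s+\psi(s-\tau-1),\qquad
\omega(s):=\frac{(s-r)_+^2}{2M},
\]
\[
\phi_1(c):=c-\frac{c^2}{4M},\qquad
\phi_2(c):=-c-\frac{c^2}{4M},
\]
where $\tau\ge0$.
Let $\pi_\tau(s)$ equal $1$ for $s\le\tau$, equal $1-3(s-\tau)^2+2(s-\tau)^3$ on $[\tau,\tau+1]$, and vanish for $s\ge\tau+1$.
We have $a(0)=0$, $a'(0)=1$, $|a|\le1/3$, and $|\pi_\tau'|\le3/2$.
Moreover, $b_\tau(s)=-s$ for $s\le\tau+1$, $b_\tau'\le0$, and $b_\tau\ge-\tau-3/2$.

A \emph{configuration} consists of a finite set of \emph{recorded points} and three kinds of components.
\begin{itemize}
\item \emph{Links} $(u_k,r_k)\in\R^m\times[0,\infty)$ for $1\le k\le K$. With $s_k:=\ip{u_k,x}$, they define
\[
U(x):=\sum_{k=1}^Kb_{r_k}(s_k)+\sum_{k=2}^K\pi_{r_{k-1}}(s_{k-1})\,a(s_k).
\]
\item \emph{Swings} $(v_j,\sigma_j)\in\R^m\times\{\pm1\}$ for $1\le j\le N$. With $z_j:=\ip{v_j,x}$, they define
\[
V(x):=\sum_{j=1}^N\bigl(b_{2r}(z_j)+a(z_j)\bigr)
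\]
and the function $c(x):=c_N\in[-M,M]$, where
\[
c_0:=0,\qquad c_j:=\sigma_jM+(c_{j-1}-\sigma_jM)\exp(-\omega(z_j)).
\]
\item \emph{Patches} $x\mapsto\ip{g,x-\hat x}(1-\norm{x-\hat x}^2)_+^2$ with $\norm g\le4$, each assigned to agent $1$ or $2$. We write $B_i$ for the sum of the patches of agent $i$.
\end{itemize}
The losses of the configuration are
\begin{equation}\label{eq:losses}
f_i:=U+V+\phi_i(c)+B_i\quad(i=1,2),\qquad f_i:=-\Delta\quad(i\ge3).
\end{equation}
We impose three conditions.
\begin{enumerate}[(K1)]
\item We have $v_j=e_j+\theta_ju_{k(j)}$, where $|\theta_j|\le1$, the indices $k(j)$ are distinct, and the vectors $u_k$ and $e_j$ together are orthonormal.
\item The origin is recorded, $f_1(0)=f_2(0)=0$, and every recorded point satisfies $s_K\le r_K$.
\item The patch centers $\hat x$ are recorded points and are more than $2$ apart. On the unit ball around a center, $c\ge M/4$ if the patch belongs to agent $2$, and $c\le-M/4$ if it belongs to agent $1$.
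\end{enumerate}
The \emph{depth} of the configuration is $\Lambda:=\sum_k(r_k+2)+N(2r+2)$.
The initial configuration has one link $(u_1,0)$ and records only the origin.

The recursion for $c$ damps the earlier swings.
This keeps the smoothness constant independent of their number.

\begin{lemma}\label{lem:regular}
In every configuration, $c$ is $\sqrt{32M}$-Lipschitz.
The losses $f_1$ and $f_2$ are $C_0$-smooth and $C_0\sqrt{K+M}$-Lipschitz for an absolute constant $C_0$, and they are bounded below by $-\Lambda-2M$.
\end{lemma}

\begin{proof}
By (K1), the linear map $x\mapsto(s,z)$ has norm at most $2$, so it suffices to estimate $U$, $V$, and $c$ in these coordinates.
All functions involved are $C^1$ and piecewise $C^2$.

Put $\omega_j:=\omega(z_j)$ and $T_j:=\sum_{l\ge j}\omega_l$.
The recursion gives
\[
\frac{\partial c}{\partial\omega_j}=(\sigma_jM-c_{j-1})\exp(-T_j),\qquad
\frac{\partial^2c}{\partial\omega_j\partial\omega_l}=-\frac{\partial c}{\partial\omega_j}\quad(j\le l).
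\]
Let $\xi_j:=\omega'(z_j)\exp(-T_j/2)$.
Since $(\omega')^2=2\omega/M$,
\[
\norm\xi^2=\frac2M\sum_j\omega_j\exp(-T_j)\le\frac2M\int_0^\infty\exp(-t)\,dt=\frac2M.
\]
We have $|\partial c/\partial z_j|\le2M\xi_j$, so $\norm{\nabla_zc}^2\le8M$.
This proves the first claim, using only (K1).
Since $T_j\ge T_l$ for $j\le l$ and $0\le\omega''\le1/M$, the entries of $\nabla_z^2c$ are bounded in absolute value by those of $2M\xi\xi^\top+2I$.
Hence $\norm{\nabla_z^2c}\le6$.
On $[-M,M]$ we have $|\phi_i'|\le3/2$ and $|\phi_i''|=1/(2M)$.
Thus $\phi_i(c)$ is $O(1)$-smooth and $O(\sqrt M)$-Lipschitz.

The function $U+V$ has at most $2K$ partial derivatives, each bounded by an absolute constant.
Its Hessian is tridiagonal with bounded entries.
The patches have disjoint supports and bounded first and second derivatives.
Finally, $U+V\ge-\Lambda$, $\phi_i(c)\ge-5M/4$, and $|B_i|\le4/3$.
\end{proof}

\begin{lemma}\label{lem:complete}
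Consider a configuration with $\Lambda\le\Delta/2$, and an open ball around the origin that contains the recorded points.
There is an instance that agrees with \eqref{eq:losses} on this ball and for which no recorded point is $(\eps,\delta)$-stationary.
\end{lemma}

\begin{proof}
Let $\bar R$ be the radius of the ball.
Add to $f_1$ the function $\psi(\norm x-\bar R)$, which is nonnegative, coercive, $1$-smooth, and $1$-Lipschitz.
The losses are then $L$-smooth, and $\Phi$ is level-bounded.
Since $K+M\le\Delta$, their Lipschitz constants are at most $C_0\sqrt\Delta+1\le\sqrt{L\Delta}\le G$.
Also, $\Phi(0)=0$ and $\Phi\ge-3\Delta/4$.
Thus Assumption~\ref{asmp:instance} holds, and the agents $i\ge3$ are never near-active.

Let $x$ be recorded.
By (K2), there is a smallest index $k$ with $s_k\le r_k+1$.
Then $b_{r_k}'(s_k)=-1$, and $\pi_{r_{k-1}}(s_{k-1})=0$ if $k>1$.
Hence
\[
\frac{\partial U}{\partial s_k}\le-1+\frac32\cdot\frac13=-\frac12.
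\]
Let $\hat u:=u_k-\theta_je_j$ if $k=k(j)$ for some $j$, and let $\hat u:=u_k$ otherwise.
Along $\hat u$, the coordinate $s_k$ grows at unit rate, and all other coordinates of $(s,z)$ are constant.
Therefore $\ip{\nabla(f_i-B_i)(x),\hat u}\le-1/2$ for $i=1,2$.

If $\nabla B_i(x)\ne0$, then (K3) gives $f_{3-i}(x)-f_i(x)\ge M/2-4/3>\delta$, so agent $i$ is not near-active.
It follows that $\ip{g,\hat u}\le-1/2$ for every $g\in\mathcal G_\delta(x)$.
Since $\norm{\hat u}\le\sqrt2$, we obtain $\dist(0,\mathcal G_\delta(x))\ge1/(2\sqrt2)>\eps$.
\end{proof}

\subsection{Extending a configuration}

An \emph{extension} of a configuration keeps its recorded points, together with the values and gradients of all losses at those points.
A unit vector is \emph{fresh} if it is orthogonal to all $u_k$, all $e_j$, and all recorded points.

\begin{lemma}\label{lem:extend}
Let $u$ be fresh.
\begin{enumerate}[(i)]
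\item Appending a link $(u,\tau)$ gives an extension. So does appending this link together with a swing $(e+\theta u,\sigma)$, where $e\perp u$ is fresh and $|\theta|\le1$.
\item If $u\perp x$, then $x$ may be recorded after the link $(u,0)$ is appended. This link leaves the values at $x$ unchanged and adds $-\kappa u$ to $\nabla f_1(x)$ and $\nabla f_2(x)$, where $\kappa:=1-\pi_{r_K}(s_K)\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The link adds $b_\tau(s)+\pi_{r_K}(s_K)a(s)$, where $s=\ip{u,x}$.
At $s=0$, this term vanishes and has gradient $-(1-\pi_{r_K}(s_K))u$.
At recorded points we have $s=0$, and the gradient vanishes by (K2).

At recorded points the new swing coordinate is also $0$, where $b_{2r}+a$ and its derivative vanish.
Within distance $1$ of such a point, this coordinate is at most $\sqrt2<r$, so $c$ is unchanged there.
Hence (K1)--(K3) are preserved, and both claims follow.
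\end{proof}

\subsection{Answering a call}

With $\lambda$ as in Lemma~\ref{lem:derivative}, we say that a call is \emph{stiff} if
\begin{equation}\label{eq:stiff}
\lambda>\frac{\eta}{36M}\qquad\text{and}\qquad\mu>\frac{nL\eta}{4},
\end{equation}
and \emph{soft} otherwise.
In the next two lemmas, the point $x^0$ is already recorded, and the dimension is large enough for fresh vectors to exist.

\begin{lemma}\label{lem:stiff}
For every call, there are a number $s\in[0,\Delta/8]$, an extension that increases the depth by $s+2$, and an answer $w=(x,\nu)$ for the extended losses with $H(w^0)-H(w)\ge\eta s$.
If $s<\Delta/8$, then $x$ is recorded in the extension.
\end{lemma}

\begin{proof}
Append a link $(u,\Delta/8)$ with $u$ fresh.
Apply Lemma~\ref{lem:ekeland} to the resulting surrogate with $\tau=\eta$, which gives an answer $w$.
Let $s:=\min\{\ip{u,x}_+,\Delta/8\}$.
Since $u\perp x^0$, we have $s\le\norm{w-w^0}$, which proves the decrease.
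Now replace the link by $(u,s)$.
The values and gradients at $x$ and $x^0$ do not change.
If $s<\Delta/8$, then $\ip{u,x}\le s$, so $x$ may be recorded.
\end{proof}

The following lemma is the main step.
It bounds the depth spent on a soft call, regardless of the work charged for it.

\begin{lemma}\label{lem:soft}
For every soft call, there are an extension that increases the depth by at most $2r+4$ and an answer $w=(x,\nu)$ for the extended losses such that $x$ is recorded.
\end{lemma}

\begin{proof}
Take a fresh vector $e$ and write $z:=\ip{e,x}$.
For $\sigma=\pm1$ and $i=1,2$, define trial losses by
\[
\begin{aligned}
c^\sigma&:=\sigma M+(c-\sigma M)\exp(-\omega(z)),\\
f_i^\sigma&:=U+V+b_{2r}(z)+\pi_{r_K}(s_K)a(z)+\phi_i(c^\sigma)+B_i.
\end{aligned}
\]
Let $H^\sigma$ be the corresponding surrogates.
Both are bounded below, and both equal the current surrogate at $w^0$.
Applying Lemma~\ref{lem:ekeland} to $\min\{H^+,H^-\}$ with $\tau=\eta/2$ gives $w=(x,\nu)$ and $\sigma$ such that
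\begin{equation}\label{eq:trial}
H^\sigma(w)\le H(w^0),\qquad
\norm{\nabla H^\sigma(w)}\le\eta/2,\qquad
H^\sigma(w)\le H^{-\sigma}(w).
\end{equation}
We assume that $\sigma=+1$.
The other sign is treated by exchanging agents $1$ and $2$ and replacing $c$ by $-c$.
From now on, all quantities are evaluated at $w$.

If $z\le r$, then $\omega(z)=\omega'(z)=0$.
Append the link $(e,2r)$ and record $x$.
The new losses have the same values and gradients at $x$ as the trial losses, so $w$ is an answer.

Suppose that $z>r$.
Then $a$ vanishes near $z$.
Choose a fresh vector $u$ orthogonal to $e$ and $x$.
Append the link $(u,0)$ and the swing $(e+\theta u,+1)$, with $\theta\in[-1,1]$ to be chosen, and record $x$.
The depth increases by $2r+4$, and the new losses equal $f_i^+$ at $x$.
Set
\[
\gamma:=c^+,\qquad
p_i:=\tfrac1n\partial_th_i(\nu,f_i^+)\ge0,\qquad
P:=p_1+p_2,\qquad
Q:=-p_1\phi_1'(\gamma)-p_2\phi_2'(\gamma).
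\]
By Lemma~\ref{lem:extend}(ii) and the chain rule, the new surrogate satisfies
\begin{equation}\label{eq:force}
\nabla H(w)=\nabla H^+(w)-(\kappa P+\theta F)\,(u,0),
\qquad
F:=-P\,b_{2r}'(z)+Q\,(M-\gamma)\,\omega'(z).
\end{equation}
If $P\le\eta/2$, the choice $\theta=0$ makes $w$ an answer.

Suppose that $P>\eta/2$.
Lemma~\ref{lem:derivative} gives $P\le2\mu/(nL)$, so the second inequality in \eqref{eq:stiff} holds.
Since the call is soft, $\lambda\le\eta/(36M)<P/(18M)$.
Let $d:=c^+-c^-=2M(1-\exp(-\omega(z)))>0$.
Then
\[
f_i^--f_i^+=-d\,\phi_i'(\gamma)-\frac{d^2}{4M},\qquad |f_i^--f_i^+|\le\frac{3d}{2}.
\]
The last inequality in \eqref{eq:trial} and the definition of $\lambda$ give
\[
0\le H^-(w)-H^+(w)\le dQ-\frac{Pd^2}{4M}+\frac{9\lambda d^2}{4}\le dQ-\frac{Pd^2}{8M}.
\]
Consequently,
\begin{equation}\label{eq:Q}
Q\ge\frac P4\bigl(1-\exp(-\omega(z))\bigr)>0.
\end{equation}
We now cancel the term $\kappa P$ in \eqref{eq:force} in one of two ways.

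\emph{Case 1: $\gamma\le M/2$.}
Both terms of $F$ are nonnegative.
If $z\le2r$, the first equals $P$.
If $z>2r$, then $\omega'(z)\ge r/M$ and $\omega(z)\ge r^2/(2M)$.
As $r^2\le2M$, this gives $1-\exp(-\omega(z))\ge r^2/(4M)$.
By \eqref{eq:Q}, the second term is then at least
\[
\frac P4\cdot\frac{r^2}{4M}\cdot\frac M2\cdot\frac rM=\frac{Pr^3}{32M}=P.
\]
In either event $F\ge P$, and we take $\theta=-\kappa P/F\in[-1,0]$.

\emph{Case 2: $\gamma>M/2$.}
The inequality $Q>0$ reads $p_1(1-\frac{\gamma}{2M})<p_2(1+\frac{\gamma}{2M})$, which implies $P<4p_2$.
Take $\theta=0$ and give agent $2$ a patch with center $x$ and vector $g=(\kappa P/p_2)u$.
The patch leaves the values at $x$ unchanged and adds $\kappa P(u,0)$ to $\nabla H(w)$.
Its center is at distance at least $z>2$ from all earlier recorded points, so it does not affect them.
By Lemma~\ref{lem:regular}, $c\ge M/2-\sqrt{32M}\ge M/4$ on its support, so (K3) holds.

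In both cases $H(w)=H^+(w)$ and $\nabla H(w)=\nabla H^+(w)$.
Thus $w$ is an answer by \eqref{eq:trial}.
\end{proof}

\subsection{Number of calls and total work}\label{sec:main}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_\star>0$ such that the following statements hold under Assumption~\ref{asmp:range}, for all $n\ge2$ and $m\ge L\Delta/\eps^2$.
\begin{enumerate}[(i)]
\item Every reduction that always makes at most $c_\star S_\star$ calls has a run with work at least $c_\star W_\star$ and accelerated work at least $c_\star A_\star$.
\item Every reduction whose functions $h_i$ are affine in the loss makes more than $c_\star S_\star$ calls in some run.
\item Every reduction has a run with work at least $c_\star L\Delta/\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a reduction that always makes at most $S\le\Delta/(16r)$ calls.
In our units, $\Delta/(16r)$ is an absolute constant times $S_\star$.
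Start from the initial configuration.
At each call, first record $x^0$ by Lemma~\ref{lem:extend}(ii).
Then answer by Lemma~\ref{lem:stiff} if the call is stiff, and by Lemma~\ref{lem:soft} if it is soft.
Stop the construction as soon as the numbers $s$ from the stiff calls sum to at least $\Delta/8$.
If the reduction terminates before that, record its output.

Each call uses at most three fresh vectors and records at most two points.
Hence dimension $5(S+1)\le m$ suffices.
The numbers $s$ sum to at most $\Delta/4$.
All other contributions to the depth total at most
\[
4+(2r+6)S\le4+3rS\le\Delta/4.
\]
Lemma~\ref{lem:complete} therefore applies, with a ball that contains every point used so far.
The validity of an answer depends only on the values and gradients at $x$ and the values at $x^0$.
Extensions preserve these data, so the interaction is the beginning of a run on the resulting instance.

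The reduction cannot have terminated before the construction stopped, since its output would be recorded and hence not $(\eps,\delta)$-stationary.
Thus the numbers $s$ sum to at least $\Delta/8$.
By Lemmas~\ref{lem:derivative} and~\ref{lem:stiff} and by \eqref{eq:stiff}, the two charges of a stiff call are at least
\[
\frac{\ell s}{\eta}\ge\frac{nG^2}{36M}\,s
\qquad\text{and}\qquad
\frac{\sqrt{\ell\mu}\,s}{\eta}\ge\frac{nG\sqrt L}{12\sqrt M}\,s.
\]
Summing, with $M=4\delta$ and $\eps=1/4$, proves (i).
If every $h_i$ is affine in the loss, then $\lambda=0$ and no call is stiff.
The argument above then gives a contradiction, which proves (ii).

Part (iii) is the standard oracle bound \cite{CDHS}, and we include the argument for completeness.
Answer all calls by the method of Lemma~\ref{lem:solver}, recording each point before the losses are evaluated there.
We can record $\lfloor\Delta/4\rfloor-2$ such points and the output while keeping $\Lambda\le\Delta/2$.
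By Lemma~\ref{lem:complete}, some run needs more evaluations than this.
By Lemma~\ref{lem:solver}, its work is at least $(\lfloor\Delta/4\rfloor-2)/8$, which is of order $L\Delta/\eps^2$.
\end{proof}

\subsection{Arbitrary local transformations}

The summands in \eqref{eq:surrogate} see a loss only through its value at $x$.
For a single reformulation, this restriction and monotonicity can both be removed.
We return to the original units and work in dimension $m=2$.

\begin{definition}
An \emph{equivariant reformulation} assigns to each agent $i$ and each $L$-smooth, $G$-Lipschitz $g:\R^2\to\R$ an $\ell$-smooth function $\mathcal T_i[g]$ on $\R^2\times\R^q$ such that
\[
\mathcal T_i[g(\cdot+d)](x,\nu)=\mathcal T_i[g](x+d,\nu)\qquad\text{for all }d\in\R^2.
\]
It is \emph{valid} with tolerance $\eta$ if the following holds for every instance.
The function $H:=\frac1n\sum_i\mathcal T_i[f_i]$ is bounded below, and for a chosen starting point $w^0=(0,\nu^0)$, the $x$-component of every answer is $(\eps,\delta)$-stationary.
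\end{definition}

The maps $\mathcal T_i$ need not be continuous or computable.

\begin{theorem}\label{thm:general}
Let $n\ge4$, $\eps\le G/4$, and $\delta\le\Delta/2$.
For every valid equivariant reformulation, some instance with affine losses has an answer with work at least $W_\star/512$.
\end{theorem}

\begin{proof}
Give four agents the losses $\pm\frac G2x_1\pm(2\eps x_2-\Delta)$, and give the others the constant $-\Delta$.
Then $\Phi(x)=\frac G2|x_1|+|2\eps x_2-\Delta|$, and Assumption~\ref{asmp:instance} holds.
Let $\tau:=\delta/\eps$.
Outside the strip $|x_2-\Delta/(2\eps)|\le\tau/4$, all near-active gradients have the same second entry $\pm2\eps$.
Hence every answer lies in this strip.
The strip is at distance at least $\Delta/(4\eps)$ from the origin, so Lemma~\ref{lem:ekeland} gives an answer $w$ with
\begin{equation}\label{eq:gap}
H(w^0)-H(w)\ge\frac{\eta\Delta}{4\eps}\ge\frac{\eta\tau}{2}.
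\end{equation}

For each of the four nonconstant losses, a translation by $s$ in $x_2$ has the same effect as a translation by $\pm4\eps s/G$ in $x_1$.
Equivariance transfers this identity to $\mathcal T_i[f_i]$.
It also shows that the remaining summands do not depend on $x$.
Thus $H$ is $\ell'$-smooth as a function of $x_2$ alone, where $\ell':=64\ell\eps^2/(nG^2)$.

Suppose that $\ell'\tau^2<\eta\tau/2$.
Choose $\xi>0$ with $2\xi+\ell'\tau^2<\eta\tau/2$, and a point at which $H\le\inf H+\xi$.
Move this point by $\pm\tau$ in $x_2$.
The two new values sum to at most $2\inf H+2\xi+\ell'\tau^2$, so each is less than $\inf H+\eta\tau/2$.
One of the two points is at distance at least $3\tau/4$ from the strip.
Lemma~\ref{lem:ekeland}, started there, gives a point within distance $\tau/2$ whose gradient has norm at most $\eta$.
Its value is less than $\inf H+\eta\tau/2$, which is at most $H(w^0)$ by \eqref{eq:gap}.
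This is an answer outside the strip, a contradiction.

Hence $\ell'\ge\eta/(2\tau)$, that is, $\ell/\eta\ge nG^2/(128\eps\delta)$.
Combining this with \eqref{eq:gap} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among deterministic black-box reductions of the form \eqref{eq:surrogate}, in high dimension and under Assumption~\ref{asmp:range}, the regularized dual function of \cite{LWL} gives the best possible guarantee until the number of calls reaches order $\eps^{-5/3}$.
At that order, for fixed $n$, lazy reweighting lowers the work from $\eps^{-3}$ to $\eps^{-2}$.

Three questions remain open.
The two bounds on the threshold differ by a factor $(\ln n)^{1/3}$ when $n$ grows.
The adversary of Theorem~\ref{thm:lower} does not apply to randomized reductions.
Finally, we do not know whether the threshold moves when the summands of an adaptive reduction may also depend on local gradients.

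\end{document}
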